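# Low Coordinate Degree Fails to Predict Noisy Robust Subspace Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Jia and Vijayaraghavan showed that low-degree polynomials miss an easy case of robust subspace recovery. Their algorithm examines $d+1$ samples at a time, where $d$ is the dimension of the planted subspace. Their separation therefore disappears if polynomials are replaced by functions of low *coordinate degree*, meaning sums of arbitrary functions of a few samples each. We ask whether this stronger method predicts the complexity of their problem as $d$ grows.

It does not. In their model of relative perturbations, with constant noise and an inverse-polynomial fraction of inliers, we construct a null and a planted instance in which every $\Omega(d)$ samples have exactly the same joint law, after excluding an exponentially rare event. The order $d$ is optimal. In contrast, a semidefinite program solves the problem in fixed polynomial time for $d$ up to order $n/\log n$. We also determine the noise that each approach tolerates. Low coordinate degree breaks down at relative error $d^{-1/4+o(1)}$, even without outliers. The semidefinite program tolerates every constant below $1/\sqrt2$, which is the statistical limit.

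## 1 Introduction

Evidence for statistical-computational gaps usually comes from lower bounds against a restricted class of tests, most often low-degree polynomials [Hop18, Wei25]. For a planted law $\mathbb P$ and a null law $\mathbb Q$ on $m$ samples, one bounds the low-degree advantage

$$
\mathrm{LDA}_{\le k}(\mathbb P,\mathbb Q)=\sup_{\deg f\le k}\frac{|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|}{\sqrt{\mathrm{Var}_{\mathbb Q}f}} .
$$

A small advantage at degree $k$ is read as evidence that noise-tolerant algorithms need time roughly $e^{k}$.

Jia and Vijayaraghavan [JV26] found a natural problem on which this reading is wrong. Their null distribution $Q_{\rm rot}$ is the law of $\lambda g$, for independent $\lambda\sim N(0,1)$ and $g\sim N(0,I_n)$. Their planted distribution puts mass $\alpha=1/\mathrm{poly}(n)$ on a subspace of dimension $d=O(1)$. The advantage stays bounded up to degree $n^{\Omega(1)}$. Yet searching for $d+1$ nearly dependent samples solves the problem, even after every sample is adversarially perturbed.

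There is an obvious repair. A function has **coordinate degree** at most $k$ if

$$
f(x_1,\dots,x_m)=\sum_{K\subseteq[m],\ |K|\le k} f_K\big((x_i)_{i\in K}\big),
$$

where the $f_K$ are arbitrary integrable functions [Hop18, BBH+21, Kun25]. This class contains all degree-$k$ polynomials applied after any preprocessing of individual samples. It also contains the statistic used by the algorithm of [JV26], at $k=d+1$. So for constant $d$ the repaired method predicts correctly. For growing $d$, however, that algorithm takes time about $m^{d+1}$.

**Question:** *How many samples must a test for noisy robust subspace recovery examine at a time? Does this number predict the running time?*

### 1.1 Our Result

We use the relative-error model of [JV26]. Clean samples $x_1,\dots,x_m\in\mathbb R^n$ are drawn i.i.d. from a distribution $\mathcal D$.

- **NULL:** $\mathcal D=Q_{\rm rot}$.
- **PLANTED:** $\mathcal D$, which may itself be random, has mass at least $\alpha$ on a subspace of dimension at most $d$.

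Under either hypothesis, a randomized adversary replaces each $x_i$ by a point $\tilde x_i$ with $\|\tilde x_i-x_i\|\le\epsilon\|x_i\|$. An *instance* is a resulting law of $(\tilde x_1,\dots,\tilde x_m)$. A test solves the problem if it is correct with high probability on every instance. We omit the re-randomization parameter $p$ of [JV26]. For the algorithms, it only replaces $\alpha$ by $(1-p)\alpha$.

Our first result shows that $\Theta(d)$ samples must be examined at a time, although the problem is easy.

**Informal Theorem 1 (Marginal matching up to $k=\Omega(d)$).** *Fix $\epsilon\in(0,1/4]$. Let $d\to\infty$ with $d\le cn/\log n$, and let $\alpha=n^{-3}$ and $m=14d/\alpha$. For some $k=\Omega_\epsilon(d)$:*

1. *There are a NULL and a PLANTED instance under which every $k$ samples have the same joint law, once the latter is conditioned on an event of probability $1-e^{-\Omega(d)}$. In particular, the advantage at coordinate degree $k$ is zero.*
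2. *A test of coordinate degree $2d$ solves the problem.*
3. *A semidefinite program solves the problem in time $n^{O(1)}$.*

The formal statements are Theorems 5, 14 and 15. At $d=\Theta(n/\log n)$, the repaired method predicts nearly exponential time for a polynomial-time problem.

Our second result locates the noise level at which the failure begins.

**Informal Theorem 2 (Two noise thresholds).** *Let $n^{\Omega(1)}\le d=o(n/\log n)$ and $32d/\alpha^2\le m\le n^{O(1)}$.*

1. *If $\epsilon\le d^{-1/4}/25$, a test of coordinate degree $2$ solves the problem.*
2. *If $\epsilon\ge d^{-1/4+\Omega(1)}$, there are a NULL and a PLANTED instance that no function of coordinate degree $n^{\Omega(1)}$ separates. This holds even for $\alpha=1$.*
3. *The problem is solvable in polynomial time for every constant $\epsilon<1/\sqrt2$. It is unsolvable for $\epsilon\ge1/\sqrt2$.*

Here $f$ *separates* two laws if its means differ by at least a constant times the sum of its standard deviations. See Theorems 12, 14 and 15. For $d^{-1/4}\ll\epsilon\ll1$, and for constant $\alpha$, we do not determine the exact order of the necessary coordinate degree.

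**Threshold tests.** Equality of expectations can be caused by rare events, so it does not by itself stop a thresholded statistic from succeeding. Theorem 11 addresses this. In the setting of Informal Theorem 1, take any symmetric statistic of the normalized samples that has coordinate degree $k$ and integer values of at most $c\epsilon^2n$ bits. On some instance, thresholding it gives the wrong answer with probability $1-o(1)$.

**Algorithms and noise tolerance.** The algorithm of [JV26] uses $O(d/\alpha)$ samples, enumerates their $(d+1)$-subsets, and tolerates $\epsilon\le 1/(8(d+1))$. Ours uses the same order of samples, and neither its running-time exponent nor its noise tolerance depends on $d$. The algorithms of [HM13, BCPV19] recover the subspace under broader assumptions on the outliers, but do not provide constant noise tolerance. Without adversarial perturbations, pairwise inner products already identify uniform outliers among random inliers when $d\le n/(6\log m)$ [HB13].

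**Comparison to other counterexamples.** The counterexamples to the low-degree conjecture in [HW21, BHJK25, Mao26, CL26] use product nulls and specially designed planted distributions. Closer in spirit is a second example of [BHJK25], in which an eigenvalue test beats polynomials of degree $\tilde O(n^{1/3})$.

Our null instance includes the adversary's randomness, so it is not a product measure. This also distinguishes it from the unperturbed null in the lower bounds of [JV26]. Our theorems therefore do not refute Hopkins's conjecture as formally stated. They concern the composite problem that the algorithm of [JV26] solves, and the use of the method with structured nulls, as in [RSWY23].

### 1.2 Technical Overview

**A few inliers look like perturbed null samples.** We generate inliers as $\Gamma v_i$, where $\Gamma$ is an $n\times d$ Gaussian matrix and the $v_i$ are random unit vectors. The Gram matrix of $k\ll\epsilon^4d$ of the $v_i$ is within $\epsilon^2$ of the identity. Those $k$ inliers are then distributed as independent Gaussians plus correlated shifts of relative size about $\epsilon$. This holds for each small set separately, although no such description fits all the inliers at once.

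**The marginal matching construction.** We encode the $k$-wise marginals in a generating polynomial, which multiplies when independent lists of samples are concatenated. A *decoy block* is a large group of null samples perturbed according to a common law. We write the logarithm of the inliers' generating polynomial as a signed combination of the polynomials of decoy blocks. The null adversary inserts the positive part, and the planted adversary inserts the negative part. Drawing the number of blocks as the number of fixed points of a random permutation exponentiates the identity exactly, with at most $k$ blocks.

Equality of $k$-wise marginals is the *bounded indistinguishability* of [BIVW16]. Building priors from the dual of a polynomial approximation problem is a standard idea in support-size lower bounds [VV11, WY19].

**Data without outliers.** Here each sample is a sum of random features, as in the Indian buffet process [TJ07]. The law of $k$ samples depends only on $k$ moments of the feature frequencies. We borrow from [JV26] the idea of hiding an atom at zero from moments, and apply it to these frequencies. Features of frequency zero are private to one sample, and they make the data nearly independent Gaussians.

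**The algorithm.** The semidefinite program asks whether the samples can be moved back to nearly orthogonal positions. Searching for nearby data with a checkable property of clean data is a familiar approach in robust statistics [KSS18].

## 2 Preliminaries

Throughout, $n\ge3$, $1\le d\le n$, $m\ge2$ and $0<\epsilon<1$. We set

$$\eta=\epsilon^2/600 .$$

The letters $c$ and $C$ denote sufficiently small and sufficiently large universal constants. Let $\sigma$ be the uniform law on $\mathbb S^{n-1}$, and write $\xi(\varphi)=\int\varphi\,d\xi$ for a signed measure $\xi$. Let $\mathrm{dir}(x)=x/\|x\|$, with $\mathrm{dir}(0)=0$. For $x\ne0$,

$$\|\mathrm{dir}(x)-\mathrm{dir}(x')\|\le 2\|x-x'\|/\|x\|.\tag{1}$$

A sample from $Q_{\rm rot}$ has a uniform direction and an independent length. In the lower bounds we construct only the directions, and attach independent lengths with this law. Moving a direction by at most $\epsilon$ is then a permitted perturbation.

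### 2.1 Generating Polynomials for Marginals

Let $u=(u_1,\dots,u_m)$ be a random list of unit vectors. For a bounded function $\varphi$ with $\sigma(\varphi)=0$, define

$$F_u(z)=\mathbb E\prod_i\big(1+z\varphi(u_i)\big).$$

Concatenating independent lists multiplies these polynomials. Appending independent uniform samples leaves them unchanged. We write $\equiv$ for equality modulo $z^{k+1}$ for every such $\varphi$.

**Lemma 3.** *Suppose two random lists of length $m\ge k$ satisfy $F_u\equiv F_{u'}$. After a uniformly random shuffle, they have the same $k$-wise marginals.*

*Proof.* For a shuffled list, the coefficient of $z^j$ is $\binom mj\mathbb E\prod_{i\le j}\varphi(u_i)$. These expectations therefore agree for $j\le k$. Writing a bounded function $\psi$ as a constant plus a centered function shows that $\mathbb E\prod_{i\le k}\psi(u_i)$ agrees too. By polarization and exchangeability, so does $\mathbb E\prod_{i\le k}\psi_i(u_i)$ for all bounded $\psi_1,\dots,\psi_k$. ∎

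### 2.2 Measures with Prescribed Moments

**Lemma 4.** *Let $k\ge1$.*

1. *For $1\le j\le k$, there is a signed measure $\omega_j$ on $[0,1]$ of total variation at most $(2k^2)^j/j!$ such that $\int s^l\,\omega_j(ds)=\mathbf 1[l=j]$ for $0\le l\le k$.*
2. *Let $p_0=\eta/(8k^2)$. There are probability measures $\mu_0$ on $\{0\}\cup[p_0,1]$ and $\mu_1$ on $[p_0,1]$ with the same first $k$ moments and with $\mu_0(\{0\})\ge1-\eta$.*

*Proof.* Markov's inequality for polynomials states that $\|q'\|_\infty\le(2k^2/L)\|q\|_\infty$ on an interval of length $L$ when $\deg q\le k$. Hence the functional $q\mapsto q^{(j)}(0)/j!$ has norm at most $(2k^2)^j/j!$ on $[0,1]$. The Hahn–Banach and Riesz theorems give part 1.

For part 2, Taylor expansion at $p_0$ gives

$$|q(0)-q(p_0)|\le(e^{4p_0k^2}-1)\sup_{[p_0,1]}|q|\le\eta\sup_{[p_0,1]}|q|.$$

So $q(0)-q(p_0)=\int q\,d\omega$ for a signed measure $\omega$ on $[p_0,1]$ of total variation at most $\eta$. Taking $q=1$ shows that its positive and negative parts have a common mass $w\le\eta$. Set $\mu_0=(\delta_0+\omega_-)/(1+w)$ and $\mu_1=(\delta_{p_0}+\omega_+)/(1+w)$. ∎

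### 2.3 Concentration Bounds

Besides Chernoff bounds, we use the following standard facts.

**(F1)** If $g\sim N(0,I_n)$, each of the events $\|g\|<\sqrt n/2$ and $\|g\|>2\sqrt n$ has probability at most $e^{-n/4}$. For independent $u,u'\sim\sigma$, we have $\Pr[|\langle u,u'\rangle|>\tau]\le2e^{-n\tau^2/2}$.

**(F2)** Let $0<\delta\le1/2$ and $j\le\delta^2N/100$. The Gram matrix $G$ of $j$ independent uniform unit vectors in $\mathbb R^N$ satisfies $\|G-I\|_{\rm op}\le\delta$, except with probability $2e^{-\delta^2N/200}$.

Indeed, outside an event of that probability, all singular values of an $N\times j$ standard Gaussian matrix lie in $(1\pm\delta/5)\sqrt N$ [DS01, Theorem II.13]. The column norms lie in the same interval, and normalizing the columns gives the claim.

**(F3)** If $\mathbf g$ is a standard Gaussian vector and $B$ is a Borel set, then $\Pr[\mathrm{dist}(\mathbf g,B)\ge r]\le e^{-r^2/4}/\Pr[\mathbf g\in B]$ [Mau91].

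## 3 Marginal Matching Instance

**Theorem 5.** *Suppose $m\ge d/\alpha$, $1\le k\le d$, and*

$$\alpha\le c/k^3,\qquad k\log(6\alpha m/k)\le c\,\epsilon^4d .$$

*There are a NULL instance $\mathbb Q$, a PLANTED instance $\mathbb P$, and an event $\mathcal E$ of the planted experiment with $\Pr[\mathcal E]\ge1-e^{-c\epsilon^4d}$, such that $\mathbb Q$ and $\mathbb P(\cdot\mid\mathcal E)$ have identical $k$-wise marginals.*

By Cauchy–Schwarz, every $f$ of coordinate degree at most $k$ then also satisfies the unconditioned bound

$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le 2e^{-c\epsilon^4d/2}\sqrt{\mathrm{Var}_{\mathbb P}f}.$$

We deduce the theorem from a version with a fixed inlier configuration. Call a list of unit vectors $v_1,\dots,v_t\in\mathbb R^d$ *good* if $401\,tk^3\le m$ and every sublist of at most $k$ vectors has a Gram matrix $G$ with $\|G-I\|_{\rm op}\le\eta$. Let $\Gamma$ be an $n\times d$ standard Gaussian matrix, and put $y_i=\mathrm{dir}(\Gamma v_i)$.

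**Proposition 6.** *Fix a good list. Consider (i) $m$ independent uniform directions, and (ii) $y_1,\dots,y_t$ together with $m-t$ independent uniform directions. Each list can be randomly perturbed, moving every point by at most $\epsilon$, so that after shuffling the two have the same $k$-wise marginals.*

*Proof of Theorem 5.* Draw $\Gamma$. Each clean planted direction is, with probability $\alpha$, equal to $\mathrm{dir}(\Gamma v)$ for a fresh uniform $v\in\mathbb S^{d-1}$, and is otherwise uniform. Given $\Gamma$, the samples are i.i.d. with mass at least $\alpha$ on the range of $\Gamma$.

Let $t$ be the number of inliers and $v_1,\dots,v_t$ their coefficient vectors. Let $\mathcal E$ be the event that $t\le2\alpha m$ and this list is good. If $t\le2\alpha m$, then $401\,tk^3\le m$, and there are at most $(6\alpha m/k)^k$ sublists of size at most $k$. The hypotheses also give $1\le k\le c\epsilon^4d$. By a Chernoff bound and (F2),

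$$\Pr[\mathcal E^c]\le e^{-\alpha m/3}+2(6\alpha m/k)^ke^{-\eta^2d/200}\le e^{-c\epsilon^4d}.$$

On $\mathcal E$, the planted adversary applies the second perturbation of Proposition 6. Otherwise it does nothing. The null adversary privately draws $(t,v_1,\dots,v_t)$ conditioned on $\mathcal E$ and applies the first perturbation. The marginals agree for each good list, so they agree after averaging. ∎

The rest of this section proves Proposition 6.

### 3.1 Small Sets of Inliers

Call a law $\nu$ on the sphere *admissible* if it has a coupling with $\sigma$ in which the two points are always within distance $\epsilon$. The set

$$\mathcal C=\{\nu-\sigma:\ \nu\text{ is admissible}\}$$

is convex and contains $0$. All elements of $\mathcal C$ that we use are finite convex combinations of explicitly parametrized ones, with explicit couplings.

The first lemma is a one-dimensional case of a known transport bound for log-Lipschitz perturbations [KMP24].

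**Lemma 7.** *Let $\nu$ have density $\Psi(\beta)>0$ with respect to $\sigma$, where $\beta\in[0,\pi]$ is the angle to a fixed pole. If $|(\log\Psi)'|\le(n-2)\epsilon$, then $\nu$ is admissible.*

*Proof.* Under $\sigma$, the angle has density $p(\beta)\propto\sin^{n-2}\beta$, and $(\log p)''\le-(n-2)$. Hence the ratio $\Psi(\beta)p(\beta)/p(\beta-\epsilon)$ is nonincreasing on $(0,\pi+\epsilon)$, where we read it as $+\infty$ for $\beta\le\epsilon$ and as $0$ for $\beta\ge\pi$.

So the angle under $\nu$ is stochastically at most the angle under $\sigma$ plus $\epsilon$. Symmetrically, it is stochastically at least that angle minus $\epsilon$. Coupling the angles by quantiles along a common meridian moves each point by at most $\epsilon$. ∎

For $\zeta\in\mathbb R^n$, let $\nu_\zeta$ be the law of $\mathrm{dir}(g+\zeta)$, where $g\sim N(0,I_n)$. This law is admissible for short $\zeta$. For long $\zeta$, it becomes admissible after dilution with $\sigma$.

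**Lemma 8.** *Let $b(\zeta)=1+\exp(42\|\zeta\|^2/\epsilon^2-n)$. Then $\xi_\zeta:=(\nu_\zeta-\sigma)/b(\zeta)$ belongs to $\mathcal C$.*

*Proof.* Put $\ell=\|\zeta\|$ and $r=\|g\|$. The density of $\nu_\zeta$ is $\Psi(\beta)=\mathbb E\exp(r\ell\cos\beta-\ell^2/2)$.

Under the density proportional to $r^{n-1}e^{-r^2/2+sr}$, integration by parts gives $\mathbb Er^2=n+s\,\mathbb Er$. Thus $\mathbb Er\le\sqrt n+|s|$ under that density, and

$$|(\log\Psi)'|\le L:=\ell(\sqrt n+\ell).$$

If $\ell\le\epsilon\sqrt n/4$, then $L\le5\epsilon n/16\le(n-2)\epsilon$. Lemma 7 and convexity give the claim.

Otherwise $A:=\ell^2/\epsilon^2$ exceeds $n/16$. Then $L\le5\epsilon A$ and $b(\zeta)\ge e^{26A}\ge2$. Since $\Psi$ takes the value $1$ somewhere, $|\Psi'|\le Le^{\pi L}$. The density $1+(\Psi-1)/b(\zeta)$ is at least $1/2$, so its logarithmic derivative has absolute value at most

$$2Le^{\pi L}/b(\zeta)\le10\epsilon A\,e^{-10A}\le\epsilon.$$

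Lemma 7 applies again. ∎

**Lemma 9.** *Fix a good list and $J\subseteq[t]$ with $1\le|J|=j\le k$. There is a nonnegative measure $\mu_J$ on $\mathcal C^j$, of mass at most $2^j$, such that for all bounded $\varphi$ with $\sigma(\varphi)=0$,*

$$\mathbb E\prod_{i\in J}\varphi(y_i)=\int\prod_{i=1}^j\xi_i(\varphi)\,d\mu_J .$$

*Proof.* Let $G$ be the Gram matrix of $(v_i)_{i\in J}$, and set $Z=G/(1-\eta)-I$. Then $0\preceq Z\preceq3\eta I$. The $n\times j$ matrix with columns $\Gamma v_i/\sqrt{1-\eta}$ has independent $N(0,I+Z)$ rows. So these columns are jointly distributed as $g_i+\zeta_i$, where the $g_i$ are independent standard Gaussian vectors and the independent matrix $(\zeta_i)$ has independent $N(0,Z)$ rows. Conditioning on the $\zeta_i$ gives

$$\mathbb E\prod_{i\in J}\varphi(y_i)=\mathbb E\prod_{i\in J}\nu_{\zeta_i}(\varphi)=\mathbb E\prod_{i\in J}b(\zeta_i)\,\xi_{\zeta_i}(\varphi).$$

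This has the required form, with mass $\mathbb E\prod_ib(\zeta_i)$. For $J'\subseteq J$, the bound $84\cdot3\eta/\epsilon^2\le1/2$ gives

$$\mathbb E\exp\Big(\frac{42}{\epsilon^2}\sum_{i\in J'}\|\zeta_i\|^2\Big)=\det\Big(I-\frac{84}{\epsilon^2}Z_{J'}\Big)^{-n/2}\le2^{n|J'|/2}\le e^{n|J'|}.$$

Each of the $2^j$ terms in the expansion of $\prod_i b(\zeta_i)$ therefore has expectation at most $1$. ∎

### 3.2 Existence of Decoys Matching the Marginals

Assume $t\ge1$, since Proposition 6 is trivial otherwise. Set $M=400\,tk^2$. A *block of type $\xi\in\mathcal C$* consists of $M$ independent samples from $\sigma+\xi$. Its generating polynomial is $(1+z\xi(\varphi))^M$.

**Lemma 10.** *There are random lists $D_0$ and $D_1$, each consisting of at most $k$ blocks of random types, such that $F_{D_0}\equiv F_y\,F_{D_1}$.*

*Proof.* None of the measures constructed below depends on $\varphi$.

*Step 1: take the logarithm.* Say that an expression has *weight* at most $w$ in degree $j$ if it is the integral of $\prod_{i\le j}\xi_i(\varphi)$ against a signed measure on $\mathcal C^j$ of total variation at most $w$. Weights add under sums and multiply under products.

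By Lemma 9, the coefficient of $z^j$ in $F_y$ has weight at most $\binom tj2^j\le(2t)^j/j!$ for $j\le k$. Consider the formal series

$$\log F_y=\sum_{l\ge1}\frac{(-1)^{l-1}}{l}(F_y-1)^l.$$

For $j\le k$, the weight of its $j$-th coefficient is at most the $j$-th coefficient of $\sum_{l\ge1}(e^{2tz}-1)^l$. This last series has nonnegative coefficients and is less than $1$ at $z=1/(6t)$. So the weight is at most $(6t)^j$.

*Step 2: express products through blocks.* Given $\xi_1,\dots,\xi_j\in\mathcal C$ and $J\subseteq[j]$, put $\bar\xi_J=\frac1j\sum_{i\in J}\xi_i\in\mathcal C$. Polarization gives

$$z^j\prod_{i\le j}\xi_i(\varphi)=\frac{j^j}{j!}\sum_{J\subseteq[j]}(-1)^{j-|J|}\big(z\bar\xi_J(\varphi)\big)^j .$$

By Lemma 4,

$$\big(z\bar\xi_J(\varphi)\big)^j\equiv\binom Mj^{-1}\int_0^1\big(1+zs\,\bar\xi_J(\varphi)\big)^M\,\omega_j(ds),$$

and $s\bar\xi_J\in\mathcal C$. Thus $z^j\prod_i\xi_i(\varphi)$ is congruent to a signed mixture of block polynomials. Its total variation is at most

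$$2^j\cdot\frac{j^j}{j!}\cdot\Big(\frac jM\Big)^j\cdot\frac{(2k^2)^j}{j!}\le\Big(\frac{4e^2k^2}{M}\Big)^j .$$

Together with Step 1, this gives a signed measure $\pi$ on $\mathcal C$ such that

$$\log F_y\equiv\int(1+z\xi(\varphi))^M\,\pi(d\xi),\qquad \|\pi\|\le\sum_{j\ge1}\Big(\frac{24e^2}{400}\Big)^j<1 .$$

Setting $z=0$ shows that $\pi$ has total mass zero. Add equal atoms at $0\in\mathcal C$ to its positive and negative parts, obtaining probability measures with $\pi=\pi_0-\pi_1$. If $H_a(z)=\int(1+z\xi(\varphi))^M\pi_a(d\xi)$, then $H_0-H_1\equiv\log F_y$.

*Step 3: exponentiate.* Let $N\le k$ be the number of fixed points of a uniform permutation of $[k]$. Then $\mathbb E\binom Nl=1/l!$ for $l\le k$. Let $D_a$ consist of $N$ independent blocks with types drawn independently from $\pi_a$. Since $z$ divides $H_a-1$,

$$F_{D_a}=\mathbb E\,H_a^N=\sum_{l=0}^k\frac{(H_a-1)^l}{l!}\equiv\exp(H_a-1).$$

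Hence $F_{D_0}\equiv\exp(H_0-H_1)F_{D_1}\equiv F_yF_{D_1}$. ∎

*Proof of Proposition 6.* Both lists contain at least $m-t\ge kM$ independent uniform directions. By admissibility, any $M$ of them can be turned into a block of any type, moving each by at most $\epsilon$. Create $D_0$ in the first list. Create $D_1$, independently of $y$, among the uniform directions of the second. The resulting generating polynomials are $F_{D_0}$ and $F_yF_{D_1}$. Lemmas 10 and 3 complete the proof. ∎

## 4 Extending Hardness to Threshold Tests and to Data without Outliers

### 4.1 Threshold Tests

An adversary who knows the test can turn a rare error into a typical one.

**Theorem 11.** *Assume the hypotheses of Theorem 5, with $c$ small enough, and $\log m\le cn$. Let $f$ be a symmetric function of $\mathrm{dir}(\tilde x_1),\dots,\mathrm{dir}(\tilde x_m)$ of coordinate degree at most $k$, with bounded summands. Suppose $f$ is integer-valued and $|f|\le e^{c\epsilon^2n}$. Then, on some instance, the test that outputs PLANTED exactly when $f>0$ errs with probability at least $1-e^{-c\epsilon^4d}$.*

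*Proof.* Run the construction of Section 3 with $\epsilon/2$ in place of $\epsilon$, and fix a good list. Let $W=e^{c\epsilon^2n}$. Let $\delta_0$ and $\delta_1$ be the error probabilities in experiments (i) and (ii) of Proposition 6. The mean of $f$ is at most $W\delta_0$ in the first and at least $1-(W+1)\delta_1$ in the second. The means are equal, so one of the two experiments has error probability at least $1/(2W+1)$.

Consider that experiment. Since $f$ is symmetric, we may ignore the shuffle. Let $\mathbf g$ be the standard Gaussian vector consisting of $\Gamma$ and one vector $g_i$ for each uniform direction. The clean directions are obtained by normalizing $m$ vectors of the form $\Gamma v_i$ or $g_i$. Each of these vectors has law $N(0,I_n)$ and is a $1$-Lipschitz function of $\mathbf g$.

Let $B$ be the set of values of $\mathbf g$ at which the constructed adversary causes an error with positive probability. Then $\Pr[B]\ge1/(2W+1)$. By (F3) and (F1), except with probability

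$$(2W+1)e^{-\epsilon^2n/256}+me^{-n/4},$$

the vector $\mathbf g$ is at distance less than $\epsilon\sqrt n/8$ from some $\mathbf g'\in B$, and all $m$ vectors have length at least $\sqrt n/2$. We can choose $\mathbf g'$ from a fixed countable dense subset of $B$.

By (1), passing from $\mathbf g$ to $\mathbf g'$ moves each direction by at most $\epsilon/2$. A further move of at most $\epsilon/2$ causes an error. So an adversary with budget $\epsilon$ forces an error outside the exceptional event.

If experiment (i) is selected for some good list, this gives the required NULL instance. Otherwise experiment (ii) is selected for every good list. Averaging over the lists gives a PLANTED instance, at an additional cost of $\Pr[\mathcal E^c]$. In both cases the exceptional probability is at most $e^{-c\epsilon^4d}$ for small enough $c$. ∎

### 4.2 Data without Outliers

Theorem 5 needs many outliers to hold the decoys. The next construction needs none, at the price of a smaller degree.

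**Theorem 12.** *Suppose $1\le k\le m$ and $k^3\log m\le c\,\epsilon^4d$. There are a NULL instance $\mathbb Q$ and a PLANTED instance $\mathbb P$ with $\alpha=1$ such that every $f$ of coordinate degree at most $k$, with square-integrable summands, satisfies*

$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le m^{-k}\Big(\sqrt{\mathrm{Var}_{\mathbb P}f}+\sqrt{\mathrm{Var}_{\mathbb Q}f}\Big).$$

The marginals will now match only approximately. We first lift such a match from $k$ samples to $m$ samples, using the covariance structure of U-statistics [Hoe48].

**Lemma 13.** *Let $\mathbb P$ and $\mathbb Q$ be mixtures of i.i.d. laws whose $k$-wise marginals are at total variation distance $\rho\le1/2$. For $f$ as above,*

$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le2\sqrt{\rho\, m^k}\Big(\sqrt{\mathrm{Var}_{\mathbb P}f}+\sqrt{\mathrm{Var}_{\mathbb Q}f}\Big).$$

*Proof.* Averaging $f$ over permutations preserves both means and does not increase either variance. So we may assume $f=\binom mk^{-1}\sum_{|K|=k}h(x_K)$ with $h$ symmetric.

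Given the mixture component and $x_{K\cap K'}$, the variables $h(x_K)$ and $h(x_{K'})$ are independent and have the same mean. Their covariance is therefore nonnegative. Hence $\mathrm{Var}\,h\le\binom mk\mathrm{Var}\,f$ under both laws.

Let $\kappa$ be the common part of the two marginals, which has mass $1-\rho$. Applying Cauchy–Schwarz to the remaining part gives

$$\Big|\int(h-\mathbb E_{\mathbb P}h)\,d\kappa\Big|\le\sqrt{\rho\,\mathrm{Var}_{\mathbb P}h},$$

and likewise for $\mathbb Q$. Subtracting the two integrals yields

$$(1-\rho)|\mathbb E_{\mathbb P}h-\mathbb E_{\mathbb Q}h|\le\sqrt\rho\,\big(\sqrt{\mathrm{Var}_{\mathbb P}h}+\sqrt{\mathrm{Var}_{\mathbb Q}h}\big).\qquad∎$$

*Proof of Theorem 12.* Take $\mu_0,\mu_1,p_0$ from Lemma 4, and set $s=p_0d/2$. For $\mu\in\{\mu_0,\mu_1\}$, generate directions as follows.

1. Draw a Poisson process on $[p_0,1]$ with intensity $s\,\mu(dp)/p$. Each point $p$ is a *shared feature* and carries an independent $N(0,I_n)$ vector.
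2. Each sample independently selects each shared feature with its probability $p$. It also receives $\mathrm{Poisson}(s\,\mu(\{0\}))$ *private features*, each with a fresh $N(0,I_n)$ vector.
3. The direction of the sample is that of the sum of its feature vectors.

Fix $k$ samples. For nonempty $J\subseteq[k]$, count the features used by exactly the samples in $J$. These counts are independent Poisson variables with means

$$s\int p^{|J|-1}(1-p)^{k-|J|}\,\mu(dp).$$

The integrand has degree $k-1$. So the joint law of the $k$ directions is the same for $\mu_0$ and $\mu_1$. We now modify both processes slightly to obtain valid instances.

**PLANTED case.** Use $\mu_1$. There are no private features, and the number of shared features is Poisson with mean at most $s/p_0=d/2$. It exceeds $d$ with probability at most $e^{-d/6}$, in which case we set all samples to zero. Given the features, the samples are i.i.d. in a subspace of dimension at most $d$. No perturbation is needed.

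**NULL case.** Use $\mu_0$. Write the sum for one sample as $\sqrt U g+\zeta$. Here $U$ counts its private features, $g\sim N(0,I_n)$ is fresh, and $\zeta$ is the sum of its $V$ shared features. The variables $U$ and $V$ are Poisson, with means at least $s/2$ and at most $\eta s$ respectively. Except with probability $e^{-s/16}+e^{-\eta s/3}+2e^{-n/4}$,

$$U\ge s/4,\qquad V\le2\eta s,\qquad \|g\|\ge\sqrt n/2,\qquad\|\zeta\|\le2\sqrt{Vn}.$$

By (1), the direction of the sum is then within $16\sqrt{2\eta}\le\epsilon$ of $\mathrm{dir}(g)$. Take $\mathrm{dir}(g)$ as the clean direction. The adversary moves it to the direction of the sum whenever that is within $\epsilon$, and otherwise leaves it alone.

Both instances are mixtures of i.i.d. laws. Their $k$-wise marginals are within total variation distance

$$5k\,e^{-\eta s/3}=5k\exp\Big(-\frac{\eta^2d}{48k^2}\Big)\le m^{-6k}.$$

Lemma 13 gives the theorem. ∎

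## 5 Noise-Tolerant Algorithms

A zero sample has probability zero under NULL and reveals PLANTED by itself. We therefore assume that all samples are nonzero. Put $a_i=\mathrm{dir}(\tilde x_i)$ and $u_i=\mathrm{dir}(x_i)$. The angle between them is at most $\theta=\arcsin\epsilon$.

Let $\tau^2=10\log m/n$. Under NULL, (F1) shows that except with probability $m^{-3}$,

$$|\langle u_i,u_j\rangle|\le\tau\quad\text{for all }i\ne j.\tag{2}$$

Under PLANTED, at least $\alpha m/2$ clean samples lie in the planted subspace $S$, except with probability $e^{-\alpha m/8}$.

We also use a form of the Welch bound. If unit vectors $w_1,\dots,w_t$ satisfy $\|P_Sw_i\|\ge\gamma$, then Cauchy–Schwarz against the projector $P_S$ gives

$$\sum_{i,j}\langle w_i,w_j\rangle^2=\Big\|\sum_iw_iw_i^\top\Big\|_F^2\ge\frac{\gamma^4t^2}{d}.\tag{3}$$

### 5.1 A Semidefinite Program with Optimal Noise Tolerance

> **Algorithm**
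>
> **Input:** samples $\tilde x_1,\dots,\tilde x_m$ and the noise level $\epsilon$.
>
> 1. Normalize the samples, and regard $a_1,\dots,a_m$ as vectors in $\mathbb R^{n+m}$.
> 2. Decide whether there are unit vectors $w_1,\dots,w_m\in\mathbb R^{n+m}$ with $\langle w_i,a_i\rangle\ge\sqrt{1-\epsilon^2}$ for all $i$ and $|\langle w_i,w_j\rangle|\le\tau$ for all $i\ne j$.
> 3. Output NULL if there are, and PLANTED otherwise.

Step 2 is a semidefinite program in the Gram matrix of the $w_i$ and the standard basis of $\mathbb R^n$.

**Theorem 14.** *Let $\gamma=1-2\epsilon^2>0$. Suppose*

$$d\le\frac{\gamma^4n}{40\log m},\qquad m\ge\frac{8d}{\gamma^4\alpha}.$$

*The algorithm runs in time $\mathrm{poly}(m,n)$ and errs with probability at most $m^{-3}+e^{-\alpha m/8}$ on every instance. If instead $\epsilon\ge1/\sqrt2$, some NULL instance coincides with a PLANTED instance.*

*Proof.* **PLANTED case (completeness).** Suppose the program is feasible, and consider the $t\ge\alpha m/2\ge4d/\gamma^4$ inliers. Each corresponding $w_i$ is within angle $2\theta<\pi/2$ of $u_i\in S$. So $\|P_Sw_i\|\ge\cos2\theta=\gamma$. By (3),

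$$\frac{\gamma^4}{d}\le\frac1t+\tau^2\le\frac{\gamma^4}{2d},$$

a contradiction. Because of the factor of two, it suffices to solve the program to inverse-polynomial accuracy.

**NULL case (soundness).** By (2), the choice $w_i=u_i$ is feasible.

**Optimality.** Fix a unit vector $e$. For $x\sim Q_{\rm rot}$, let $x'=\pm\|x\|e$, with the sign chosen so that $\langle x,x'\rangle\ge0$. The law of $x'$ is supported on a line. The midpoint $(x+x')/2$ is within $\|x\|/\sqrt2$ of both points, so both adversaries can output it. ∎

### 5.2 Tests of Low Coordinate Degree

The last theorem shows that the order $d$ in Informal Theorem 1 and the exponent $1/4$ in Informal Theorem 2 are optimal.

**Theorem 15.** *Suppose $Cd\log m\le n$. In each case below, thresholding a symmetric function of the normalized samples solves the problem with error at most $m^{-3}+e^{-\alpha m/8}$.*

1. *If $\epsilon\le1/4$ and $m\ge4d/\alpha$, coordinate degree $2d$ suffices.*
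2. *If $\epsilon\le d^{-1/4}/25$ and $m\ge32d/\alpha^2$, coordinate degree $2$ suffices.*

*Proof.* **Part 1.** Let $f$ count the sets $K$ of size $2d$ for which all $a_i$, $i\in K$, lie within angle $\theta$ of a common $d$-dimensional subspace. Under PLANTED, any $2d$ inliers form such a set, so $f\ge1$.

Under NULL, suppose $K$ is counted. Each $u_i$ with $i\in K$ is within distance $\sin2\theta\le1/2$ of the subspace. The $d$ smallest eigenvalues of their Gram matrix therefore sum to at most $d/2$, so the least is at most $1/2$. By (F2) with $\delta=1/3$,

$$\mathbb Ef\le2m^{2d}e^{-n/1800}\le m^{-3}.$$

**Part 2.** Let

$$f=\sum_{i\ne j}\Big(\langle a_i,a_j\rangle^2-\frac1{4d}\Big)_+,$$

and output PLANTED when $f>m$. Under PLANTED, apply (3) to the $t\ge\alpha m/2\ge16d$ normalized inliers. Since $(1-\epsilon^2)^2\ge3/4$,

$$f\ge\frac{t^2}{2d}-t\ge\frac{t^2}{4d}\ge2m.$$

Under NULL, assume (2), and write $a_i=u_i+e_i$ with $\|e_i\|\le2\epsilon$. Then

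$$\langle a_i,a_j\rangle^2\le4\big(\tau^2+16\epsilon^4+\langle u_i,e_j\rangle^2+\langle u_j,e_i\rangle^2\big).$$

The hypotheses give $\tau^2+16\epsilon^4\le1/(32d)$. Hence $f\le8\sum_j\Sigma_j$, where

$$\Sigma_j=\sum_{i\in I_j}\langle u_i,e_j\rangle^2,\qquad I_j=\Big\{i:\langle u_i,e_j\rangle^2>\frac1{64d}\Big\}.$$

By (2), the Gram matrix of $(u_i)_{i\in I_j}$ has norm at most $1+\tau|I_j|$. Also $|I_j|\le64d\,\Sigma_j$. Therefore

$$\Sigma_j\le4\epsilon^2(1+64\tau d\,\Sigma_j)\le4\epsilon^2+\tfrac12\Sigma_j.$$

It follows that $f\le64\epsilon^2m\le m$. ∎

## References

[BBH+21] M. Brennan, G. Bresler, S. Hopkins, J. Li, T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. COLT 2021.

[BCPV19] A. Bhaskara, A. Chen, A. Perreault, A. Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. FOCS 2019.

[BHJK25] R.-D. Buhai, J.-T. Hsieh, A. Jain, P. Kothari. The quasi-polynomial low-degree conjecture is false. FOCS 2025.

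[BIVW16] A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. CRYPTO 2016.

[CL26] X. Chen, S. Li. Low-degree hardness rules out eigenvalue tests but not eigenvector tests. arXiv:2611.34728.

[DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[HB13] R. Heckel, H. Bölcskei. Subspace clustering via thresholding and spectral clustering. arXiv:1303.3716.

[HM13] M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. COLT 2013.

[Hoe48] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.

[Hop18] S. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.

[HW21] J. Holmgren, A. Wein. Counterexamples to the low-degree conjecture. ITCS 2021.

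[JV26] H. Jia, A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.

[KMP24] K. Khudiakova, J. Maas, F. Pedrotti. $L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model. 2024.

[KSS18] P. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC 2018.

[Kun25] D. Kunisky. Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. *Ann. Statist.*, 2025.

[Mao26] S. Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318.

[Mau91] B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.*, 1991.

[RSWY23] C. Rush, F. Skerman, A. Wein, D. Yang. Is it easier to count communities than find them? ITCS 2023.

[TJ07] R. Thibaux, M. Jordan. Hierarchical beta processes and the Indian buffet process. AISTATS 2007.

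[VV11] G. Valiant, P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. STOC 2011.

[Wei25] A. Wein. Computational complexity of statistics: new insights from low-degree polynomials. 2025.

[WY19] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
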